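# A DENSITY-BY-DENSITY COMPARISON OF NEAREST NEIGHBOR AND KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

Running Head: NEAREST NEIGHBOR AND KERNEL ESTIMATES

*AMS subject classifications.* 62G07, 60F15, 41A27.
*Key Words and Phrases.* Multivariate density estimation, uniform error, nearest neighbor estimate, kernel estimate, strong converse inequality.

**Summary.** Let $f_{nk}$, $2\le k\le n/2$, be the $k$-nearest neighbor estimate of a density $f$ on $\mathbb R^d$, based on $n$ independent observations. We ask whether its variable radius can ever make it much more accurate than the uniform kernel estimate with a single radius. For uniformly continuous $f$ and the uniform norm, it cannot. With probability one, for all large $n$ and all such $k$, freezing the radius at its smallest value multiplies the error by at most a constant depending only on $d$. For the same densities we determine the uniform error of $f_{nk}$, up to such constants, once $k/\log n$ is large enough. For bounded $f$ and $2\le q<\infty$, a kernel estimate also matches the $L^q$ risk of $f_{nk}$, up to a constant depending on $f$ and $q$. This can fail by a power of $n$ if $1<q<2$ or if $f$ is unbounded.

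## Introduction.

Consider independent observations $X_1,X_2,\ldots$ from a density $f$ on $\mathbb R^d$. Write $\mu$ for their distribution, $\mu_n$ for the empirical measure of the first $n$, and $S(x,r)$ for the open solid sphere with center $x$ and radius $r$, whose volume is $\omega r^d$. If $R_k(x)$ is the distance from $x$ to the $k$th nearest of $X_1,\ldots,X_n$, the estimate of Loftsgaarden and Quesenberry (1965) is

$$f_{nk}(x)=\frac{k}{n\omega R_k(x)^d}.\tag{1}$$

The kernel estimate with the uniform kernel is

$$\hat f_{nr}(x)=\frac{\mu_n(S(x,r))}{\omega r^d}.\tag{2}$$

Devroye and Wagner (1977) proved that $\|f_{nk}-f\|_\infty\to0$ w.p.1 for every uniformly continuous $f$, provided that $k/n\to0$ and $k/\log n\to\infty$. Using a theorem of Moore and Yackel (1977), they then passed from the consistency of (1) to that of (2).

The accuracy of the two estimates has been compared under smoothness assumptions. Mack and Rosenblatt (1979) expanded the bias and variance of (1). Terrell and Scott (1992) found that it does poorly in one and two dimensions and becomes useful in higher ones. Upper bounds for its uniform error were given by Mack (1983), Dasgupta and Kpotufe (2014), and Zhao and Lai (2022). The last paper also shows that modified nearest neighbor estimates have better worst-case rates than kernel estimates, in integral norms, on certain heavy-tailed classes.

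These results leave open the possibility that some density, perhaps a rough one, suits the variable radius so well that (1) is uniformly far closer to it than (2) is for any $r$. We show that no uniformly continuous density does.

**Theorem 1.** *Let $f$ be uniformly continuous and put $H=\min_xR_k(x)$. Then w.p.1, for all sufficiently large $n$ and all $2\le k\le n/2$,*

$$\|\hat f_{nH}-f\|_\infty\le C\,\|f_{nk}-f\|_\infty,$$

*where $C$ depends only on $d$.*

The inequality holds for all $k$ at once, so $k$ may be chosen from the data, or even with knowledge of $f$. The radius $H$ depends only on $k$ and the sample.

The proof also identifies the right-hand side. Let $F=\sup f$, let $A_ru(x)$ be the average of a function $u$ over $S(x,r)$, and define

$$b_p(x)=\sup\{|A_rf(x)-f(x)|:\ \mu(S(x,r))<p\},\qquad \beta(p)=\sup_xb_p(x).$$

**Theorem 2.** *There are constants $c,C,C_0>0$, depending only on $d$, such that if $f$ is uniformly continuous then w.p.1, for all sufficiently large $n$ and all $C_0\log n\le k\le n/2$,*

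$$c\ \le\ \frac{\|f_{nk}-f\|_\infty}{\beta(k/n)+F\sqrt{\log n/k}}\ \le\ C.$$

Uniform continuity gives $\beta(p)\to0$ as $p\to0$. Theorem 2 therefore supplies the exact order of convergence in the theorem of Devroye and Wagner, under their hypotheses alone.

It also shows that Theorem 1 cannot be reversed. Suppose that $f$ has bounded second derivatives and is comparable to $|x-x_0|^2$ near some point $x_0$. Then $\beta(p)$ is at least of order $p^{2/(d+2)}$, and no $k$ in the range of Theorem 2 gives an error of smaller order than $(\log n/n)^{2/(d+6)}$. The estimate (2) attains $(\log n/n)^{2/(d+4)}$.

For integral norms the answer depends on the exponent. Write $\mathcal R_q(g)=(E\|g-f\|_q^q)^{1/q}$ for the risk of an estimate $g$.

**Theorem 3.** *Let $f$ be bounded, $2\le q<\infty$, $2\le k\le n/2$ and $\omega r^d=k/(nF)$. Then*

$$\mathcal R_q(\hat f_{nr})\le C\,\frac{F^{1-1/q}}{\|f\|_q}\,\mathcal R_q(f_{nk}),$$

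*where $C$ depends only on $d$ and $q$.*

**Theorem 4.** *Let $1<q<\infty$. There are a density $f\in L^q$, a sequence $k=k(n)$ and a number $\gamma>0$ such that, for all large $n$,*

$$\mathcal R_q(f_{nk})\le n^{-\gamma}\inf_{r>0}\mathcal R_q(\hat f_{nr}).$$

*If $q<2$, then $f$ can be taken uniformly continuous, and hence bounded.*

Thus, for $1<q\le\infty$ and $2\le k\le n/2$, there is a uniformly continuous density on which (1) improves on every estimate (2) by an unbounded factor exactly when $q<2$. The example for $q<2$ uses the heavy-tail effect observed by Zhao and Lai.

The main difficulty is that the bias of (1) at $x$ involves only one sphere. It could be small through cancellation while the bias on smaller spheres is large. Lemma 1 below rules this out, in norm, for every density.

For a constant radius, a statement of this kind is a strong converse inequality in the sense of Ditzian and Ivanov (1993). For averages over spheres, see Ditzian and Runovskii (1999) and Belinsky, Dai and Ditzian (2003). We borrow from that theory the device of iterating the averaging operator. To handle a variable radius we use a Liouville theorem, Lemma 4. It is related to the converses of the mean value theorem of Heath (1973) and Baxter (1978), and its use of Brownian motion comes from that literature. One step is by compactness, so our constants are not explicit.

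## Proofs.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$ and $q$, while $c_f$ may also depend on $f$. They may change from line to line. Let $Mu=\sup_rA_r|u|$. The Hardy–Littlewood theorem states that $\|Mu\|_q\le C\|u\|_q$ for $1<q\le\infty$.

Call a function $\rho\ge0$ a *radius function* if $|\rho(x)-\rho(y)|\le|x-y|$ for all $x,y$. Where $\rho(x)>0$, put

$$Tu(x)=A_{\rho(x)}u(x).$$

**Lemma 1.** *Let $f$ be any density, $p>0$ and $1<q\le\infty$. Let $\rho$ be a positive radius function for which $g=p/(\omega\rho^d)$ is in $L^q$. Then*

$$\|b_{2p}\|_q\le C\,(\|g-f\|_q+\|Tf-g\|_q).$$

We first derive the theorems from Lemma 1, and prove the lemma afterwards. It will be applied to two radius functions. Both grow linearly at infinity, so that $g\in L^q$ in each case.

The first is $\rho_p(x)=\min\{r:\mu(S(x,r))\ge p\}$, for $0<p<1$. With $g_p=p/(\omega\rho_p^d)$ we have $Tf=g_p$ and $b_p=\sup_{r\le\rho_p}|A_rf-f|$. Hence

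$$\|g_p-f\|_q\le\|b_p\|_q\le\|b_{2p}\|_q\le C\|g_p-f\|_q.\tag{3}$$

The second is $R_k$, which is positive w.p.1 for $k\ge2$. Put $p=k/n$ and $U(x)=\mu(S(x,R_k(x)))$. Then $g=f_{nk}$ and

$$Tf=f_{nk}\,U/p.\tag{4}$$

For each $x$, the variable $U(x)$ has the beta distribution with parameters $k$ and $n-k+1$.

**Lemma 2.** *If $2\le k\le n/2$ and $0\le\theta\le1/4$, each of the events $U(x)\ge(1+\theta)p$ and $U(x)\le(1-\theta)p$ has probability at least $e^{-16k\theta^2}/60$.*

*Proof.* The density of $U(x)$ at $u$ is $(k/u)\binom nku^k(1-u)^{n-k}$. We use the standard bound $\binom nkp^k(1-p)^{n-k}\ge(8k)^{-1/2}$ and the inequality

$$p\log\frac pu+(1-p)\log\frac{1-p}{1-u}\le\frac{(p-u)^2}{u(1-u)}.$$

They show that the density of $U(x)/p-1$ at $t$ is at least $\frac15\sqrt k\,e^{-8kt^2}$ for $|t|\le1/2$. Integrate from $\theta$ to $\theta+1/(4\sqrt k)$, and over the reflected interval. ∎

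Let $K_r$ be the uniform density on $S(0,r)$, and let $K=K_1$. Its Fourier transform is real, equals $1-|\xi|^2/(2d+4)+O(|\xi|^4)$ near $0$, has modulus less than one away from $0$, and is $O(1/|\xi|)$ at infinity. Therefore

$$|\hat K(\xi)|\le(1+c|\xi|^2)^{-1/2}.\tag{5}$$

**Lemma 3.** *For every density $f$ and all $r>0$, $\|A_rf-f\|_q\ge c_f\min(r^2,1)$.*

*Proof.* Take a nonzero Schwartz function $\psi$ whose Fourier transform is even, nonnegative, and supported where the real part of the characteristic function of $\mu$ exceeds $1/2$. By Parseval's formula and (5),

$$\int(f-A_rf)\psi\ \ge\ c\int(1-\hat K(r\xi))\,\hat\psi(\xi)\,d\xi\ \ge\ c_f\min(r^2,1).$$

Now apply Hölder's inequality. ∎

**Proof of Theorems 1 and 2.** Put $p=k/n$, $\epsilon=\sqrt{\log n/k}$ and $J=\|f_{nk}-f\|_\infty$. Since $f$ is continuous, $b_p$ is lower semicontinuous, and so $\beta(p)=\|b_p\|_\infty$.

The relative deviation inequalities of Vapnik and Chervonenkis (see Theorem 5.1 of Boucheron, Bousquet and Lugosi (2005)) and the Borel–Cantelli lemma give the following. With probability one, for all large $n$ and all open or closed spheres $S$,

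$$|\mu_n(S)-\mu(S)|\le C\left(\sqrt{\mu(S)\log n/n}+\log n/n\right).\tag{6}$$

The sphere $S(x,R_k(x))$ contains fewer than $k$ observations, and its closure contains at least $k$. Thus, if $C_0\ge1$ is large enough and $k\ge C_0\log n$,

$$\sup_x|U(x)/p-1|\le C\epsilon\le1/2.\tag{7}$$

Since $Tf\le F$, (4) and (7) give $\|Tf-f_{nk}\|_\infty\le CF\epsilon$. Since $U<2p$, we also have $\|Tf-f\|_\infty\le\beta(2p)$. These facts and Lemma 1 yield, for $k\ge C_0\log n$,

$$J\le\beta(2p)+CF\epsilon,\qquad \beta(2p)\le C(J+F\epsilon).\tag{8}$$

Next we show that w.p.1, for all large $n$ and all $2\le k\le n/2$,

$$J\ge cF\min(\epsilon,1).\tag{9}$$

Suppose first that $k>n^{9/10}$. Lemma 3, with $\omega r^d=p/F$, gives $\beta(2p)\ge c_fp^2\ge c_fn^{-1/5}$. On the other hand $\epsilon\le n^{-9/20}\sqrt{\log n}$. The second part of (8) then forces $J\ge F\epsilon$ for large $n$.

Now let $k\le n^{9/10}$, and put $\theta=\min(1/4,\epsilon/20)$. Fix a sphere on which $f\ge F/2$. For large $n$ it contains $m\ge c_fn^{1/10}$ disjoint spheres of volume $3p/F$, with centers $x_1,\ldots,x_m$. Each has probability at least $3p/2$.

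Inside the $i$th of these, take the concentric spheres $S_i^-,S_i,S_i^+$ of probabilities $(1-\theta)p$, $p$, $(1+\theta)p$. Their volumes $v_i^-<v_i<v_i^+$ are at most $3p/F$ and differ by at least $\theta p/F$. Consequently

$$p/v_i^--p/v_i\ge\theta F/9,\qquad p/v_i-p/v_i^+\ge\theta F/9.$$

It follows that $J\ge\theta F/9$ in either of the following cases:

(a) $f(x_i)\le p/v_i$, and $S_i^-$ contains at least $k$ observations;

(b) $f(x_i)\ge p/v_i$, and $S_i^+$ contains fewer than $k$ observations.

By Lemma 2, each of the two conditions on the observations has probability at least $n^{-1/25}/60$. One of the two conditions on $f(x_i)$ holds for at least $m/2$ indices.

Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). In particular, the probability that several counts all lie below given levels, or all lie above them, is at most the product of the separate probabilities. Hence

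$$P\{J<\theta F/9\}\le\exp(-mn^{-1/25}/120)\le\exp(-c_fn^{3/50}).$$

This is summable over $k$ and $n$, which proves (9).

By (3), $\beta(p)\le\beta(2p)\le C\beta(p)$. Theorem 2 now follows from (8) and (9).

For Theorem 1, let $v=\omega H^d$ and suppose first that $k\ge C_0\log n$. For every $x$ we have $\mu(S(x,H))\le U(x)<2p$, so $\|A_Hf-f\|_\infty\le\beta(2p)$. At a point where $R_k$ is smallest, (7) gives $v\ge p/(2F)$. Since $\mu(S(x,H))\le Fv$, (6) gives

$$\sup_x|\hat f_{nH}(x)-A_Hf(x)|\le C\left(\sqrt{\frac{F\log n}{nv}}+\frac{\log n}{nv}\right)\le CF\epsilon.$$

By (8) and (9), $\beta(2p)+CF\epsilon\le CJ$, as required.

If $k<C_0\log n$, then $J\ge cF$ by (9). Every $S(x,H)$ contains fewer than $k$ observations, so $\hat f_{nH}\le p/v=\max f_{nk}\le F+J$. Thus $\|\hat f_{nH}-f\|_\infty\le F+J\le CJ$. ∎

**Proof of Theorem 3.** Put $p=k/n$ and $\mathcal R=\mathcal R_q(f_{nk})$, and fix $x$. If $U(x)<p$ then $f_{nk}(x)\ge g_p(x)$, and if $U(x)>p$ then $f_{nk}(x)\le g_p(x)$. By Lemma 2, each case has probability at least $1/60$. Hence

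$$E|f_{nk}(x)-f(x)|^q\ge|g_p(x)-f(x)|^q/60.$$

Integrating and using (3), we obtain

$$\|g_p-f\|_q\le\|b_p\|_q\le C\mathcal R.\tag{10}$$

Let $\theta=1/(4\sqrt k)$. The event $U(x)\le(1-\theta)p$ has probability at least $1/(60e)$. On this event, by (4),

$$\theta g_p(x)\le\theta f_{nk}(x)\le f_{nk}(x)-Tf(x)\le|f_{nk}(x)-f(x)|+b_p(x).$$

Take $q$th powers and expectations, and integrate over $x$. With (10) this gives $\theta\|g_p\|_q\le C\mathcal R$, and so

$$\|f\|_q/\sqrt k\le C\mathcal R.\tag{11}$$

The radius $r$ of the theorem satisfies $r\le\rho_p$ everywhere, so $|A_rf-f|\le b_p$. The count $n\mu_n(S(x,r))$ is binomial with mean $m(x)\le k$, and $\int m=k/F$. By Rosenthal's inequality its $q$th absolute central moment is at most $C(m^{q/2}+m)\le Cmk^{q/2-1}$. Therefore

$$E\|\hat f_{nr}-A_rf\|_q^q\le C(F/k)^q(k/F)\,k^{q/2-1}=CF^{q-1}k^{-q/2}.$$

Combine this with (10), (11) and $\|f\|_q\le F^{1-1/q}$. ∎

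**Proof of Theorem 4.** In this proof all constants may depend on $f$. Let $f(x)$ be proportional to

$$|x|^{-a_0}(1+|x|^2)^{-(a_1-a_0)/2},\qquad d<a_1<d+\tfrac12d^2(1-1/q).$$

If $q<2$, take $a_0=0$, and take $a_1$ so close to $d$ that $1-d/(a_1q)<1/2$. If $q\ge2$, take $a_0=d/q-\tau$ with $0<\tau<\min(1,d/q)$. Put $\alpha=2/d$ in the first case and $\alpha=\tau/(d-a_0)$ in the second. In the second case $\alpha<2/d$.

Let $\sigma(x)$ be $(1+|x|^2)^{1/2}$ in the first case and $|x|$ in the second. On $S(x,\sigma(x)/2)$, the density is comparable to $f(x)$ and its second derivatives are at most $Cf(x)/\sigma(x)^2$.

If $u\le cf(x)\sigma(x)^d$, then $\rho_u(x)\le C(u/f(x))^{1/d}\le\sigma(x)/2$, and Taylor's formula bounds $b_u(x)$. Otherwise we use $b_u\le2Mf$. In both cases

$$b_u(x)\le C\,Mf(x)\,\min\left\{1,\frac{u}{f(x)\sigma(x)^d}\right\}^{2/d}.$$

Here $Mf(x)\le C|x|^{-a_0}$ for $|x|\le1$, and $Mf(x)\le C|x|^{-d}$ for $|x|\ge1$.

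By the restriction on $a_1$, the region $|x|\ge1$ contributes at most $Cu^{2/d}$ to $\|b_u\|_q$. The region $|x|\le1$ contributes at most $Cu^\alpha$; when $a_0>0$, this is seen by splitting the integral at $|x|=u^{1/(d-a_0)}$. Thus $\|b_u\|_q\le Cu^\alpha$ for $0<u<1$.

Since $f>0$, we have $R_k(x)=\rho_{U(x)}(x)$. By (4),

$$|f_{nk}-f|\le(p/U)\,b_U+|p/U-1|\,f.$$

The law of $U(x)$ does not depend on $x$. As $k\to\infty$, any fixed real moment of $U/p$ stays bounded, and $E|U/p-1|^{2q}\le Ck^{-q}$. Fubini's theorem and the Cauchy–Schwarz inequality give $\mathcal R_q(f_{nk})\le C(p^\alpha+k^{-1/2})$ for large $k$.

Write $h(s,t)=st/(s+t)$, which increases strictly in each argument. Choosing $k$ of order $n^{2\alpha/(1+2\alpha)}$, we get

$$\mathcal R_q(f_{nk})\le Cn^{-h(\alpha,1/2)}.\tag{12}$$

The risk of $\hat f_{nr}$ is at least $\|A_rf-f\|_q$. By Lemma 3 it is bounded away from zero for $r\ge1$. For $r\le1$ and $v=\omega r^d$, we claim that

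$$\mathcal R_q(\hat f_{nr})\ge c\max\{v^s,(1+nv)^{-t}\},\tag{13}$$

where $(s,t)=(2/d,\,1-d/(a_1q))$ if $q<2$, and $(s,t)=(\tau/d,\,1/2)$ if $q\ge2$.

If $q<2$, the first term comes from Lemma 3. For $|x|\ge C(1+nv)^{1/a_1}$ we have $n\mu(S(x,r))\le1/2$, so $\hat f_{nr}(x)=0$ with probability at least $1/2$. Integrating $f^q$ over this region gives the second term.

If $q\ge2$, then $A_rf\le Cr^{-a_0}\le f/2$ on $|x|\le cr$, which gives the first term. On $2\le|x|\le3$ the variance of $\hat f_{nr}(x)$ is at least $c/(nv)$, which gives the second.

The right side of (13) is at least $cn^{-h(s,t)}$ for every $v$. In both cases $h(s,t)<h(\alpha,1/2)$, so the theorem follows from (12). ∎

It remains to prove Lemma 1. We begin with the case in which there is no error at all. Let $\rho$ be a radius function and $g=\rho^{-d}$, with $g=\infty$ where $\rho=0$. There is a constant $\kappa=\kappa(d)>0$ such that, if $\rho(x)>0$ and $Tg(x)\le g(x)$, then

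$$\kappa\rho(x)\le\rho(y)\le2\rho(x)\quad\text{whenever }|y-x|\le\rho(x).\tag{14}$$

To see this, scale so that $\rho(x)=1$. The closure of $S(x,1)$ contains a cone with vertex $y$, unit length and fixed aperture. Also $g(z)\ge(\rho(y)+|z-y|)^{-d}$. Hence

$$1\ge Tg(x)\ge c\int_0^1t^{d-1}(\rho(y)+t)^{-d}\,dt,$$

and the last integral tends to infinity as $\rho(y)\to0$.

**Lemma 4.** *Let $\rho$ be a radius function and $g=\rho^{-d}$. If $Tg=g$ wherever $\rho>0$, then $\rho$ is constant.*

*Proof.* We may assume that $\rho(x)>0$ for some $x$. Start a Brownian motion $W$ at $x$. Independently, let $\xi_1,\xi_2,\ldots$ be independent with $P\{\xi_j\le t\}=t^d$ for $0\le t\le1$. Put $\tau_0=0$ and $Y_j=W(\tau_j)$, where $\tau_{j+1}$ is the first time after $\tau_j$ at which $|W-Y_j|=\xi_{j+1}\rho(Y_j)$.

Given the past, $Y_{j+1}$ is uniform on $S(Y_j,\rho(Y_j))$. So $g(Y_j)$ is a positive martingale, and $\inf_j\rho(Y_j)>0$ w.p.1. The ratios $(\tau_{j+1}-\tau_j)/\rho(Y_j)^2$ are independent, identically distributed and positive. Hence $\tau_j\to\infty$. By (14), the values of $g(W)$ on each interval $[\tau_j,\tau_{j+1}]$ are within a constant factor of one another.

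Fix $t>0$ and let $I$ be the first $j$ with $\tau_j>t$. Optional stopping gives

$$E_xg(W(t))\le CE_xg(Y_I)\le Cg(x).\tag{15}$$

Near a zero $z_0$ of $\rho$ we would have $g(z)\ge|z-z_0|^{-d}$, which is not integrable. So (15) shows that $\rho$ has no zeros.

Next, $g\ge cg(y)$ on $S(y,\rho(y)/2)$. By Doob's maximal inequality, $W$ hits this sphere with probability at most $Cg(x)/g(y)$. The hitting probability equals $1$ if $d\le2$, and $\min\{1,(\rho(y)/(2|y-x|))^{d-2}\}$ if $d\ge3$. Thus either $g(y)\le Cg(x)$, or $d\ge3$ and $\rho(y)^{-2}\le Cg(x)|y-x|^{d-2}$. In particular, $g$ has at most polynomial growth.

It follows that $\max_{j\le I}g(Y_j)\le C\sup_{s\le t}g(W(s))$ is integrable. Optional stopping therefore holds with equality, and

$$g(x)=E_xg(Y_I)\le CE_xg(W(t)).\tag{16}$$

For $t\ge|x-y|^2$, the density of $W(t)$ started at $x$ is at most $C$ times that of $W(2t)$ started at $y$. By (15) and (16), $g(x)\le Cg(y)$ for all $x,y$. So $g$ and $\rho$ are bounded and bounded away from zero, and $g$ is Lipschitz.

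For the rest of this proof, constants may depend on $\rho$. Let $u$ be either $g-\inf g$ or $\sup g-g$. Then $u$ is bounded, nonnegative and Lipschitz, and $Tu=u$. If $y\in S(z,\rho(z))$, then $u\ge u(y)/2$ on a part of that sphere of volume at least $cu(y)^d$. Hence $u(z)\ge cu(y)^{d+1}$. Doob's inequality for the martingale $u(Y_j)$ now gives

$$E_xu(W(t))\le CE_x\sup_ju(Y_j)^{1/(d+1)}\le Cu(x)^{1/(d+1)}.$$

Since $u$ is bounded, $E_xu(W(t))-E_0u(W(t))\to0$ as $t\to\infty$. Since $x$ is arbitrary and $\inf u=0$, we conclude that $E_0u(W(t))\to0$. Thus $E_0g(W(t))$ tends both to $\inf g$ and to $\sup g$. ∎

**Lemma 5.** *Given $\eta,L>0$, there is a $\delta=\delta(d,\eta,L)>0$ with the following property. Let $\rho$ be a positive radius function with $\rho(0)=1$, and put $g=\rho^{-d}$ and $D=|Tg-g|$. If $MD(0)\le\delta$, then $|\rho-1|\le\eta$ on $S(0,L)$.*

*Proof.* Otherwise there are counterexamples $\rho_j$, with associated $g_j,T_j,D_j$, such that $MD_j(0)\to0$. Along a subsequence, $D_j\to0$ almost everywhere and $\rho_j$ converges locally uniformly to a nonconstant radius function $\rho$. Let $g=\rho^{-d}$.

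At almost every $x$ with $\rho(x)>0$ we have $T_jg_j(x)\to g(x)$, so $Tg(x)\le g(x)$ by Fatou's lemma. Hence (14) holds at almost every such $x$. By continuity it holds at every such $x$.

Consequently $g_j\to g$ uniformly on a neighborhood of the closure of $S(x,\rho(x))$. Thus $T_jg_j(x)\to Tg(x)$, and $Tg$ is continuous on $\{\rho>0\}$. It follows that $Tg=g$ on this set, contrary to Lemma 4. ∎

**Proof of Lemma 1.** Put

$$D=|Tg-g|,\qquad B(x)=\min\Big\{g(x),\ \sup_{s\le5\rho(x)}|A_sg(x)-g(x)|\Big\}.$$

We first reduce the lemma to the inequality

$$\|B\|_q\le C\|D\|_q.\tag{17}$$

Let $e=|g-f|$. Take $x$ with $e(x)\le Me(x)$, which holds almost everywhere, and take $r$ with $\mu(S(x,r))<2p$. In the next two paragraphs all functions are evaluated at $x$.

Suppose that $B<g/4$ and $Me<g/4$. Then $A_{5\rho}f\ge g/2$, so $\mu(S(x,5\rho))\ge5^dp/2>2p$. Hence $r<5\rho$, and $|A_rf-f|\le B+2Me$.

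Otherwise $g\le4(B+Me)$. If $r\le\rho/2$, then $A_rf\le A_rg+Me\le2^dg+Me$. If $r>\rho/2$, then $A_rf\le2p/(\omega r^d)\le2^{d+1}g$. Also $f\le g+Me$.

In every case, $b_{2p}\le C(B+Me)$ almost everywhere. Since $D\le Me+|Tf-g|$, the lemma follows from (17).

Fix $\ell=\ell(q)$ with $1<\ell<q$, and put $B^*=(M(B^\ell))^{1/\ell}$. Then $\|B^*\|_q\le C\|B\|_q$ and $\|B\|_q\le\|g\|_q<\infty$. So (17) will follow if, for each $\epsilon>0$, there is a constant $C_\epsilon$ depending only on $d,q,\epsilon$ such that

$$B(x)\le C_\epsilon\,(D(x)+MD(x))+\epsilon B^*(x)\quad\text{for all }x.\tag{18}$$

By translation, scaling and homogeneity we may take $x=0$, $\rho(0)=1$ and $g=\rho^{-d}$. A large integer $N$, and then a small $\eta>0$, will be chosen below. Let $\delta$ be given by Lemma 5 with $L=N+13$.

If $MD(0)>\delta$, then $B(0)\le1\le MD(0)/\delta$, and (18) holds. We may therefore assume that $|\rho-1|\le\eta$ on $S(0,N+13)$. For small $\eta$, the minimum defining $B$ is then attained by its second term throughout $S(0,N+7)$.

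Fix a smooth radial probability density $\varphi$ supported in $S(0,1)$, and put

$$u=g-\varphi*g,\qquad v=(\Delta\varphi)*g.$$

A smooth radial function $\psi$ supported in $S(0,1)$ equals $-\int_0^1\omega s^d\psi'(s)K_s\,ds$, where $\psi'$ is its radial derivative. Applying this to $\varphi$ and $\Delta\varphi$, whose integrals are $1$ and $0$, gives

$$|u|+|v|\le CB\quad\text{on }S(0,N+7).\tag{19}$$

Moreover, if a signed measure $Z$ equals $\Delta G$ for an integrable $G$ with compact support, then

$$Z*g=Z*u+G*v.\tag{20}$$

Let $\delta_0$ be the unit mass at $0$, and let $G_s$ be the Newtonian potential of $K_s-\delta_0$, so that $\Delta G_s=K_s-\delta_0$. By Newton's theorem $G_s$ vanishes outside $S(0,s)$. It is integrable, and $G_s(y)=s^{2-d}G_1(y/s)$. In particular $\int G_s=s^2\int G_1$.

We first replace the variable radius by the radius $1$. Let $\ell'$ be the exponent conjugate to $\ell$. As $r\to1$, $K-K_r$ tends to zero in $L^{\ell'}$. So does its potential $G_1-G_r$, by Young's inequality, and both are supported in $S(0,2)$.

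Apply (19), (20) and Hölder's inequality to $Z=K-K_{\rho(y)}$. For $|y|\le N+4$ we obtain

$$|A_1g(y)-g(y)|\le D(y)+|A_1g(y)-A_{\rho(y)}g(y)|\le D(y)+\zeta(\eta)\,(N+7)^{d/\ell}B^*(0),\tag{21}$$

where $\zeta$ depends only on $d,q$ and $\zeta(\eta)\to0$ as $\eta\to0$.

Now fix $s\le5$, and write $K^j$ for the $j$th convolution power of $K$, with $K^0=\delta_0$. Put

$$Z=(K_s-\delta_0)-s^2(K-\delta_0),\qquad G=G_s-s^2G_1,$$

$$\nu=s^2K^N-(K_s-\delta_0)*\sum_{j=0}^{N-1}K^j.$$

Then $Z=\Delta G$, and a telescoping sum gives

$$K_s-\delta_0=\nu*(K-\delta_0)+Z*K^N.$$

By (20),

$$A_sg-g=\nu*(A_1g-g)+(Z*K^N)*u+(G*K^N)*v.\tag{22}$$

We estimate these terms at $0$. The measure $|\nu|$ is at most $\delta_0+K_s+C_NK_{N+4}$, where $C_N$ depends only on $d$ and $N$. By (21), the first term of (22) is therefore bounded, after enlarging $C_N$ in a way that may depend on $q$, by

$$C_N\big(D(0)+MD(0)+\zeta(\eta)B^*(0)\big).\tag{23}$$

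For the other two terms, let $\lambda$ be $Z$ or $G$. In either case $\lambda$ has total mass zero and total variation at most $C$, and it is supported in $\{|y|\le5\}$. Hence $|\hat\lambda(\xi)|\le C|\xi|$. For $N\ge d+2$, Fourier inversion and (5) give

$$|\lambda*K^N(y)|\le C\int|\xi|\,(1+c|\xi|^2)^{-N/2}\,d\xi\le CN^{-(d+1)/2}.$$

On the other hand, $\omega K^N(y)$ is the probability that a sum of $N-1$ independent vectors, each uniform on $S(0,1)$, falls in $S(y,1)$. Hoeffding's (1963) inequality, applied to each coordinate, gives

$$|\lambda*K^N(y)|\le Ce^{-c|y|^2/N}.$$

A weighted geometric mean of the last two bounds is

$$|\lambda*K^N(y)|\le CN^{-1/4}\,N^{-d/2}e^{-c|y|^2/N}.$$

The right side is radially decreasing, with integral at most $CN^{-1/4}$. The left side vanishes for $|y|>N+5$. By (19), the last two terms of (22) are therefore at most

$$CN^{-1/4}MB(0)\le CN^{-1/4}B^*(0).\tag{24}$$

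The bounds (23) and (24) are uniform in $s\le5$. Choose $N$ so that the coefficient in (24) is below $\epsilon/2$, and then $\eta$ so that $C_N\zeta(\eta)<\epsilon/2$. This proves (18), and with it Lemma 1 and the four theorems. ∎
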